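# Momentum Smooths the Sign: Optimal Generalization of Lion and Its Arithmetic Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lion is a widely used optimizer that moves along the sign of a momentum vector. Its existing generalization bound is $O(1/(N\tau^T))$, where $N$ is the sample size, $T$ is the number of iterations and $\tau$ is the smallest nonzero magnitude of a momentum coordinate. The same bound is stated for SignSGD.

We show that the two methods behave very differently when every gradient coordinate has non-degenerate, possibly discrete, sampling noise. For smooth nonconvex losses in dimension $d$ and step size $1/(\sqrt d\,T)$, unmodified Lion has generalization error $O(1/N+\rho)$, uniformly in $d$ and $T$. Here $\rho$ is doubly exponentially small in the effective batch size. Above a batch size independent of $N$, $d$ and $T$, the error is $\Theta(1/N)$ for almost every momentum parameter $\beta_2\in(1/2,1)$, and for every rational one. SignSGD has constant worst-case error on the same problems at every fixed batch size.

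The term $\rho$ cannot be removed in general. If $1/\beta_2$ is algebraic and not a Salem number, then Lion generalizes at all large batch sizes if and only if $1/\beta_2$ is not a Pisot number.

## 1 Introduction

Sign-based optimizers such as SignSGD (Bernstein et al., 2018) and Lion (Chen et al., 2023b) are memory-efficient alternatives to adaptive methods. Much less is known about their generalization than about their convergence. For SGD, algorithmic stability gives error $O(1/N)$ when the sum of the step sizes is bounded (Hardt et al., 2016), and this theory extends to linear momentum (Ramezani-Kebrya et al., 2024; Lei et al., 2026). It relies on a Lipschitz update, which the sign does not provide.

Huang, Zhang and Chen (2026) began the generalization analysis of Lion. They give the bound $O(1/(N\tau^T))$ for both Lion and SignSGD. If gradients have norm at most $G$ and one momentum vector has full support, then $\tau\le G/\sqrt d$, so this bound grows like $d^{T/2}$. They therefore propose a modified method, CLion, and state an $O(1/N)$ bound for it at step size $1/(\sqrt d\,T)$. Earlier, Banerjee et al. (2022) obtained $1/N$ bounds for SignSGD with injected noise. Shin and Park (2026) showed that another discontinuity, deterministic rounding, degrades the rate of gradient descent. These works leave open whether Lion itself generalizes as well as SGD.

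It is folklore that noise with a bounded density makes the expected sign Lipschitz. This does not apply to multi-pass training, where the noise comes from a finite dataset and is always discrete. However, momentum adds up this noise with geometric weights. The resulting law is a self-similar measure, of the same type as a Bernoulli convolution. We show that its regularity governs the generalization of Lion.

**Table 1.** Generalization error on smooth nonconvex losses. Our results use step size $1/(\sqrt d\,T)$ and Assumption 2, which the first two rows do not need.

| Algorithm | Reference | Generalization error |
|---|---|---|
| SGD, $\eta T=O(1)$ | Hardt et al. (2016) | $O(1/N)$ |
| Lion and SignSGD | Huang et al. (2026) | $O(1/(N\tau^T))$ |
| Lion, every $\beta_2\in[1/2,1)$ | Theorem 1 | $O(1/N+\rho)$ |
| Lion, typical or rational $\beta_2>1/2$, large fixed batch | Theorems 2, 3 | $\Theta(1/N)$ |
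| Lion, $1/\beta_2$ Pisot, any fixed batch | Theorem 3 | $\Omega(1)$ |
| SignSGD, any fixed batch | Theorem 3 | $\Omega(1)$ |

The regularity of Bernoulli convolutions has been studied since Erdős (1939, 1940), Garsia (1962) and Kahane (1971). Mosquera and Shmerkin (2018) gave small-ball estimates for parameters near one. Kittle and Kogler (2026) and the preprint arXiv:2612.39357 establish regularity at algebraic parameters. We need estimates that are uniform over the noise law, and we prove them directly.

### Contributions

1. We prove a dimension-free bound for unmodified Lion that involves no $\tau$, no density assumption and no injected noise.
2. We obtain the optimal rate $1/N$ for almost every $\beta_2$ and for explicit values, including the default $0.99$.
3. We prove that SignSGD overfits under the same assumptions, so no fixed batch size can replace momentum.
4. We identify the exceptional algebraic values of $\beta_2$, apart from reciprocals of Salem numbers, and show that the doubly exponential remainder is sharp.

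## Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. For a function $x$ on $[N]$ and a batch $B\in[N]^b$, $x(B)$ is the average of $x$ over $B$. The constants $c,C>0$ may change between lines and are absolute unless stated otherwise. Auxiliary notation is local to each proof.

## 2 Preliminaries

### 2.1 Problem

The goal is to minimize $F(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$ over $\mathbb R^d$, where $f$ is integrable in $\xi$ and may be nonconvex in $w$. We observe an i.i.d. sample $S=(\xi_1,\dots,\xi_N)$ and write $F_S(w)=\frac1N\sum_i f(w;\xi_i)$.

### 2.2 Definition of Generalization Error

For an algorithm with output $w_T$, let
$$\mathrm{gen}=\mathbb E\,[F(w_T)-F_S(w_T)],$$
where the expectation is over the sample and the algorithm.

### 2.3 Definition of Pisot and Salem Numbers

A real algebraic integer $\theta>1$ is a *Pisot number* if its other conjugates have modulus less than one. Examples are $2$ and the golden ratio. It is a *Salem number* if they have modulus at most one, with equality for at least one of them. A non-integer rational is neither.

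## 3 Lion Optimizer with a Monotone Activation

Following the activation framework of Huang et al. (2026), we allow any nondecreasing $h:\mathbb R\to[-1,1]$, applied coordinatewise.

> **Algorithm 1.** Input: $\eta>0$, $\lambda\ge0$, $\beta_1,\beta_2\in[0,1)$, batch size $b\ge1$, and $w_0$. Set $m_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $B_t$ uniformly from $[N]^b$, and let $g_t$ be the average of $\nabla f(w_{t-1};\xi_i)$ over $i\in B_t$.
> 2. $c_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 3. $w_t=(1-\eta\lambda)w_{t-1}-\eta h(c_t)$.
> 4. $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t$.

Lion is the case $h=\mathrm{sign}$, and SignSGD also has $\beta_1=\beta_2=\lambda=0$. The dead-zone and tanh variants of Chen et al. (2023a) and the arctan variant of Rong et al. (2025) are covered as well. Unrolling the momentum gives
$$c_t=\sum_{k=0}^{t-1}a_kg_{t-k},\qquad a_0=1-\beta_1,\quad a_k=\beta_1(1-\beta_2)\beta_2^{k-1}\quad(k\ge1).$$

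We assume $\eta\lambda\le1$ and $\lambda\|w_0\|_\infty\le1$. By induction $\lambda\|w_t\|_\infty\le1$, so each coordinate moves by at most $2\eta$ per step. All iterates therefore lie in $\mathcal W=\{w:\|w-w_0\|_\infty\le2\eta T\}$.

## 4 Generalization Analysis

**Assumption 1 (Lipschitzness and Smoothness).** On $\mathcal W$, every $\nabla f(\cdot;\xi)$ has norm at most $G$ and is $L$-Lipschitz.

**Assumption 2 (Non-degenerate Noise).** There are $\sigma,\kappa>0$ such that for all $w\in\mathcal W$, all $j\in[d]$ and independent $\xi,\xi'\sim\mathcal D$,
$$\mathbb P\big(|\partial_jf(w;\xi)-\partial_jf(w;\xi')|\ge\sigma/\sqrt d\big)\ge\kappa .$$

Assumption 2 concerns only the population. It allows two-point noise and arbitrary dependence between coordinates. By the Paley–Zygmund inequality, it holds with $\kappa=1/(2k+6)$ if each partial derivative has variance at least $\sigma^2/d$ and kurtosis at most $k$.

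In this section $\beta_1\in(0,1)$ and $\beta:=\beta_2\in[1/2,1)$. Define the effective batch size, the remainder and the effective step size by
$$M=\frac{\kappa b}{1-\beta},\qquad \rho=\exp\Big(-\tfrac14e^{M/100}\Big),\qquad \eta_{\rm eff}=\frac{\eta\sqrt d}{\sigma\beta_1}\sqrt{\frac{b}{\kappa(1-\beta)}}.$$
The letter $K$ denotes any quantity bounded by a fixed polynomial in $b$, $1/\beta_1$, $1/(1-\beta)$, $1/\kappa$, $1/\sigma$, $G$, $L$ and $H:=\eta\sqrt d\,T$.

### 4.1 Smoothing Effect of Momentum

The next two lemmas are proved in Appendix A. Put
$$\Sigma_\theta(u)=\sum_{i\ge0}\|\theta^{-i}u\|_{\mathbb T}^2,\qquad I(R)=\int_0^R e^{-\kappa b\,\Sigma_{1/\beta}(u)}\,du .$$

**Lemma 1.**

(a) If $M\ge200$, then $I(R)\le CM^{-1/2}R^{\varepsilon}$ for all $R\ge1$, where $\varepsilon=4e^{-M/100}<1$.

(b) For almost every $\beta$, $I(\infty)<\infty$ whenever $M\ge3200$.

(c) If $1/\beta$ is algebraic and neither Pisot nor Salem, there is $A_0(\beta)\ge200$ such that $I(\infty)<\infty$ whenever $\kappa b\ge A_0(\beta)$.

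Call $x:[N]\to\mathbb R$ *spread* if $|x(i)-x(i')|\ge1$ for at least a $\kappa/2$ fraction of the pairs $(i,i')\in[N]^2$.

**Lemma 2.** Let $M\ge200$, let $x$ be spread, and let $B_0,B_1,\dots$ be independent uniform batches. For $r\ge0$ and functions $y_k:[N]\to[0,\infty)$, set
$$Z=\sum_{k\ge0}a_kx(B_k),\qquad D=r+\sum_{k\ge0}a_ky_k(B_k).$$
Then
$$\mathbb E[h(Z+D)-h(Z-D)]\le\Gamma\,(\mathbb ED+\rho),\qquad \Gamma=\frac C{\beta_1}\sqrt{\frac b{\kappa(1-\beta)}} .$$
If $I(\infty)<\infty$, this holds with $\rho$ replaced by $0$ and with $C$ depending on $\beta$ and $M$.

The perturbation $D$ may be correlated with $Z$. This is needed because the same batches produce both.

### 4.2 Generalization Error of Lion Optimizer

**Theorem 1.** Under Assumptions 1 and 2, for all $N,T,d$, Algorithm 1 satisfies
$$|\mathrm{gen}|\le K\,e^{CL\eta_{\rm eff}T}\Big(\frac1N+\rho\Big).$$

**Theorem 2.** Under Assumptions 1 and 2, in either case (b) or case (c) of Lemma 1,
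$$|\mathrm{gen}|\le \frac{K\,e^{CL\eta_{\rm eff}T}}N,$$
where $C$ and $K$ may also depend on $\beta_2$ and $M$. Case (c) includes every rational $\beta_2\in(1/2,1)$.

*Proof sketch.* We compare the iterates with a deterministic trajectory, as Amir, Livni and Srebro (2022) do for convex gradient descent. Lemma 2 shows that the probability of a different update is linear in the distance between the two. Hence $w_T$ stays within $O(\min(N,bT)^{-1/2}+\sqrt\rho)$ of a deterministic point. A second-order expansion at that point turns this into the rate $1/N+\rho$. The full proof is in Appendix B.

**Remark 1.** At the step size $\eta=1/(\sqrt d\,T)$ used for CLion, the prefactor does not depend on $N$, $T$, $d$ or the slope of $h$. For general $\eta$, the bound has the same form as the bound $2G^2(e^{L\eta T}-1)/(LN)$ given by the recursion of Hardt et al. (2016) for constant-step nonconvex SGD. Like that bound, it is uninformative over long horizons.

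**Remark 2.** For $b=64$, $\beta_2=0.99$ and $\kappa=1/4$, we already have $\rho<\exp(-10^6)$. Single-sample Lion is covered when $\beta_2$ is close to one.

## 5 Lower Bound Analysis

Fix $h=\mathrm{sign}$, $\lambda=0$, $w_0=0$ and $\eta=1/(\sqrt d\,T)$. Fix also $\sigma=1$, $\kappa\in(0,3/16]$, and sufficiently large absolute constants $G,L$. For given $\beta_1,\beta_2,b$, let $\mathcal E(N)$ be the supremum of $|\mathrm{gen}|$ over all $d$, all $T$ and all problems satisfying Assumptions 1 and 2. Put $\mathcal E_\infty=\liminf_{N}\mathcal E(N)$.

**Theorem 3.** We always have $\mathcal E(N)\ge1/N$. In addition, the following hold, with $\beta_1\in(0,1)$ and $\beta_2\in[1/2,1)$ in (b)–(d).

(a) For SignSGD and every $b$, $\mathcal E_\infty\ge c$.

(b) If $M\le1/5$, then $\mathcal E_\infty>0$.

(c) If $1/\beta_2$ is a Pisot number, then $\mathcal E_\infty>0$ for every $b$.

(d) If $\beta_2=1/2$, then $\mathcal E_\infty\ge\exp(-e^{Cb})$, with $C$ depending only on $\beta_1$.

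The examples have dimension $O(N)$, and their test loss exceeds their training loss.

*Proof sketch.* In each case the momentum noise puts mass of order at least $r^\gamma$, with $\gamma<1$, within distance $r$ of some point. Two nearby coordinates then separate like a solution of $\dot\Delta=\Delta^\gamma$. This amplifies an arbitrarily weak signal in bounded time, and we let the signal encode the training set. The full proof is in Appendix C.

Combining the three theorems gives the following.

**Corollary 1.** Fix $\beta_1\in(0,1)$ and $\beta_2\in[1/2,1)$.

1. Suppose $1/\beta_2$ is algebraic and not Salem. If it is not Pisot, then $\mathcal E(N)=\Theta(1/N)$ for every sufficiently large $b$. If it is Pisot, then $\mathcal E_\infty>0$ for every $b$.
2. For almost every $\beta_2$, $\mathcal E(N)=\Theta(1/N)$ when $M\ge3200$, and $\mathcal E_\infty>0$ when $M\le1/5$.
3. For $\beta_2=1/2$, $\mathcal E_\infty=\exp(-e^{\Theta(b)})$ as $b\to\infty$.

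## 6 Conclusions

Under non-degenerate sampling noise, Lion attains the $1/N$ generalization rate of SGD without any change to its update. Momentum is the reason, since SignSGD fails on the same problems. The mechanism breaks down at reciprocals of Pisot numbers, though only by a doubly exponentially small amount. We do not settle the Salem parameters or a null set of transcendental ones, and we have not optimized the constants.

## References

- I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
- A. Banerjee, T. Chen, X. Li, Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. ICML, 2022.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. arXiv:2310.05898, 2023a.
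- X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023b.
- P. Erdős. On a family of symmetric Bernoulli convolutions. Amer. J. Math. 61, 1939.
- P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. Amer. J. Math. 62, 1940.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete 5, 1966.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- A. Garsia. Arithmetic properties of Bernoulli convolutions. Trans. AMS 102, 1962.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- F. Huang, G. Zhang, S. Chen. CLion: Efficient cautious Lion optimizer with enhanced generalization. arXiv:2604.14587, 2026.
- J.-P. Kahane. Sur la distribution de certaines séries aléatoires. Mém. Soc. Math. France 25, 1971.
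- S. Kittle, C. Kogler. On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277, 2026.
- Y. Lei, Z. Wang, X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- C. Mosquera, P. Shmerkin. Self-similar measures: asymptotic bounds for the dimension and Fourier decay of smooth images. Ann. Acad. Sci. Fenn. Math. 43, 2018.
- A. Ramezani-Kebrya et al. On the generalization of stochastic gradient descent with momentum. JMLR 25, 2024.
- O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. SIAM J. Discrete Math. 31, 2017.
- J. Rong et al. A refined Lion optimizer for deep learning. Scientific Reports 15, 2025.
- M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218, 2008.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. ALT, 2025.
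- J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
- Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case. arXiv:2612.39357, 2026.

## Appendix A. Smoothing Effect of Momentum

Let $\vartheta(a)=\sum_{k\in\mathbb Z}e^{-ak^2}$. By Poisson summation,
$$\sum_{k\in\mathbb Z}e^{-a(k-x)^2}\le\vartheta(a)\qquad(x\in\mathbb R).\tag{1}$$

### A.1 Proof of Lemma 1(a) and (b)

We use a weighted form of the Erdős–Kahane argument. Let $k$ be the least integer with $\theta:=\beta^{-k}\ge2$. Then $\theta<4$ and $k\ge1/(2(1-\beta))$, so $\kappa bk\ge M/2$. We have $\Sigma_{1/\beta}(u)=\sum_{j<k}\Sigma_\theta(\beta^ju)$, with $\beta^j>1/2$. Jensen's inequality and a change of variables give
$$I(R)\le2\int_0^Re^{-(M/2)\Sigma_\theta(u)}\,du.\tag{2}$$

Write $\theta^{-i}u=\nu_i+e_i$, with $\nu_i$ the nearest integer. Put $d_i=\nu_i-\theta\nu_{i+1}=\theta e_{i+1}-e_i$. Then $|d_i|\le5/2$ and $\sum_id_i^2\le25\,\Sigma_\theta(u)$.

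**(a)** Choose $n$ with $2R<2^n\le4R$. For $u\le R$ we have $\nu_n=0$ and
$$\tfrac M2\Sigma_\theta(u)\ge\tfrac M4(u-\nu_0)^2+\tfrac M{100}\sum_{i<n}(\nu_i-\theta\nu_{i+1})^2 .$$
Integrate over $u$ for each sequence $(\nu_i)$, and then sum over $\nu_0,\dots,\nu_{n-1}$ in this order using (1). This gives $I(R)\le CM^{-1/2}\vartheta(M/100)^n$. For $a\ge2$ we have $\log_2\vartheta(a)\le4e^{-a}$, which proves (a).

**(b)** Let $n\ge2$ and $\theta^n\le u<\theta^{n+1}$. Then $\nu_0,\dots,\nu_n\ge1$, and $(\nu_{n-1},\nu_n)$ takes at most 64 values. For $i\le n-2$,
$$\nu_i-\frac{\nu_{i+1}^2}{\nu_{i+2}}=d_i-\frac{\nu_{i+1}}{\nu_{i+2}}d_{i+1},\qquad \frac{\nu_{i+1}}{\nu_{i+2}}\le6.5 .$$
Hence $\sum_{i\le n-2}(\nu_i-\nu_{i+1}^2/\nu_{i+2})^2\le1600\,\Sigma_\theta(u)$.

A sequence $(\nu_i)$ confines $u$ to a unit interval. It confines $\theta$ to an interval of length $5/\nu_1\le10\cdot2^{-n}$. Summing over sequences as before,
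$$\int_2^4\!\int_{\theta^n}^{\theta^{n+1}}e^{-1600\,\Sigma_\theta(u)}\,du\,d\theta\le640\cdot2^{-n}\vartheta(1)^{n-1}.$$
This is summable because $\vartheta(1)<2$. So for almost every $\theta$, the right side of (2) is finite at $R=\infty$ for all $M\ge3200$. Each map $\beta\mapsto\beta^{-k}$ pulls null sets back to null sets, which proves (b). ∎

### A.2 Proof of Lemma 1(c)

Now let $\theta=1/\beta\le2$, and let $A=\kappa b$ be large. Constants may depend on $\theta$, but not on $A$.

**Step 1: powers of $\theta$ leave the integers.** We use a recurrence argument going back to Pisot to find $c_0,C_0>0$ such that
$$|y|\ge\tfrac12\ \Longrightarrow\ \|\theta^iy\|_{\mathbb T}\ge c_0\ \text{ for some }1\le i\le C_0\log(4|y|).\tag{3}$$

Let $P\in\mathbb Z[X]$ be the minimal polynomial of $\theta$, of degree $r$, and write $P/(X-\theta)=\sum_jQ_jX^j$. Suppose $\theta^iy=\nu_i+e_i$ with $\nu_i\in\mathbb Z$ and $|e_i|<c_0$ for $1\le i\le n$, where $n>r$.

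For small $c_0$, the integers $\sum_jP_j\nu_{i+j}=-\sum_jP_je_{i+j}$ vanish. Thus $z_i=\sum_jQ_j\nu_{i+j}\in\mathbb Q(\theta)$ satisfies $z_i=\theta^{i-1}z_1$ for $i\le n-r+1$. Also $z_1=P'(\theta)\theta y+O(c_0)$ is nonzero and is $O(|y|)$.

Under every other embedding, $z_i=O(1)$, because the conjugate of the polynomial $Q$ vanishes at $\theta$. At a finite place $v$, $|z_i|_v\le\max_j|Q_j|_v$. Since $\theta$ is neither Pisot nor Salem, one of these other places has $|\theta|_v>1$. At that place $|z_1|_v\le C|\theta|_v^{-n}$. The product formula gives $1\le C|y|\,|\theta|_v^{-n}$, and (3) follows.

**Step 2: an inequality for shifted Gaussian sums.** Define
$$g(x)=\frac1{\vartheta(A)}\sum_{k\in\mathbb Z}e^{-A(x+k)^2},\qquad \psi(y)=e^{-Ay^2/(1-\theta^{-2})}.$$
Then $e^{-A\|x\|_{\mathbb T}^2}\le g(x)\le\min(1,3e^{-A\|x\|_{\mathbb T}^2})$. For $x\in\mathbb R^{n+1}$ and $\mathbf e=(\theta^{-i})_{i=0}^n$, put
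$$\Psi(x)=\psi(x_n)\prod_{i=0}^{n-1}g(x_i),\qquad \Theta_n(x)=\sum_{v\in\mathbb Z}\Psi(x+v\mathbf e).$$
We claim that $\Theta_n(x)\le\Theta_n(0)$ and
$$\Theta_n(x)^2\le\Theta_n(0)\Big(\sup_v\Psi(x+v\mathbf e)+\sqrt{\Theta_n(0)^2-1}\Big).\tag{4}$$

We use the theta identity exploited by Regev and Stephens-Davidowitz (2017). Apply $a^2+a'^2=\frac12(a-a')^2+\frac12(a+a')^2$ in each factor, and sort pairs of integers by the common parity of their sum and difference. This gives
$$\Psi(x)\Psi(x')=\langle\gamma(x-x'),\gamma(x+x')\rangle$$
for a map $\gamma$ into nonnegative vectors of length $2^n$. Sorting pairs $(v,v')$ in the same way gives
$$\Theta_n(x)\Theta_n(x')=\langle V(x-x'),V(x+x')\rangle,$$
where
$$V(x)=\Big(\sum_{v\text{ even}}\gamma(x+v\mathbf e),\ \sum_{v\text{ odd}}\gamma(x+v\mathbf e)\Big).$$

In particular $\|V(x)\|^2=\Theta_n(x)\Theta_n(0)$, and
$$\Theta_n(x)^2=\langle V(0),V(2x)\rangle\le\Theta_n(0)^{3/2}\Theta_n(2x)^{1/2}.$$
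Since $\Theta_n$ is bounded, taking suprema gives $\Theta_n\le\Theta_n(0)$.

Next write $V(0)=(\gamma(0),0)+V'$. Both summands are nonnegative and $\|\gamma(0)\|=1$, so $\|V'\|^2\le\Theta_n(0)^2-1$. The first summand contributes $\sum_v\Psi(x+v\mathbf e)^2$ to $\langle V(0),V(2x)\rangle$. Cauchy–Schwarz for the second summand gives (4).

**Step 3: induction over scales.** Let
$$\Pi_n(u)=\prod_{i=0}^{n-1}g(\theta^{-i}u),\qquad \Phi=\Pi_\infty,\qquad X(R)=\int_{1/2\le|u|\le R}\Phi .$$
Since $\Phi\ge e^{-A\Sigma_\theta}\ge\psi$, it suffices to show that $X$ is bounded.

The function $\log g(x)+Ax^2$ is convex, and hence so is $\log(\Phi/\psi)$. For $\phi\in\{\Phi,\psi\}$ this gives $\phi(y+z)+\phi(y-z)\ge2\phi(y)\psi(z)$. Integrating against $\psi(z)$ yields
$$\phi(y)\le C\sqrt A\int_{|s-y|\le1/4}\phi(s)\psi(y-s)\,ds.\tag{5}$$

Choose $C_1$, and then $j_0$, so that for every $j\ge j_0$ the integers $m=\lfloor j/C_1\rfloor$ and $n=j-m$ satisfy
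$$n\ge C_0\log(4\theta^{m+1}+2),\qquad \max(\theta^{m+1},\theta^n)+1\le\theta^j .$$
We prove $X(\theta^J)\le A^{-5}$ for all $J\ge j_0$. If $|u|\ge1/2$, some $\theta^{-i}|u|$ lies in $[1/4,1/2]$. So $X(\theta^{j_0})\le Ce^{-A/16}$, which settles the base case.

Assume the claim for $J$, and let $j_0\le j\le J$. In $\Theta_n(0)$, bound the terms with $1\le|v|\le\theta^n$ by $\Phi(v)$ and apply (5). To the terms with $|v|>\theta^n$, apply (5) for $\psi$ and then $\Theta_n\le\Theta_n(0)$. We get
$$\Theta_n(0)\le1+C\sqrt A\,X(\theta^J)+Ce^{-A/4}\Theta_n(0).$$
Hence $\Theta_n(0)\le1+CA^{-9/2}$.

Let $E_j=\{s:\theta^m-\frac14\le|s|\le\theta^{m+1}+\frac14\}$. For $s\in E_j$ and every real $u$,
$$\Pi_n(u)\,\psi(\theta^{-n}u-s)\le3e^{-cA}.$$
Indeed, either $|\theta^{-n}u-s|>1/4$, or (3) applies to $y=\theta^{-n}u$ with some $i\le n$. Applying (4) on each coset of $\mathbb Z$ and integrating over cosets gives
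$$\int_{\mathbb R}\Pi_n(u)\,\psi(\theta^{-n}u-s)\,du\le CA^{-9/8}.$$
Since $\Phi(u)=\Pi_n(u)\Phi(\theta^{-n}u)$, inequality (5) now implies
$$\int_{\theta^j\le|u|<\theta^{j+1}}\Phi\le CA^{-5/8}\int_{E_j}\Phi .$$

The sets $E_j$ have bounded overlap and lie in $\{1/2\le|s|\le\theta^J\}$. Summing over $j$,
$$X(\theta^{J+1})\le Ce^{-A/16}+CA^{-5/8}X(\theta^J)\le A^{-5}$$
once $A$ exceeds a constant depending only on $\theta$. ∎

### A.3 Proof of Lemma 2

Let $Q(Y,r)=\sup_z\mathbb P(|Y-z|\le r)$. For each $v\in[-1,1]$, the event $h(Y-r)\le v<h(Y+r)$ confines $Y$ to an interval of length $2r$. Integrating over $v$ gives
$$\mathbb E[h(Y+r)-h(Y-r)]\le2Q(Y,r).$$
Esseen's inequality (Esseen, 1966) states that
$$Q(Y,r)\le Cr\int_0^{1/r}|\widehat Y(u)|\,du,\qquad \widehat Y(u)=\mathbb Ee^{2\pi iuY}.$$

Color each individual draw red or blue by an independent fair coin. Let $D^{\rm red}$ be $r$ plus twice the contribution of the red draws to $D$, and define $D^{\rm blue}$ likewise. Then $D\le\max(D^{\rm red},D^{\rm blue})$. By symmetry, it suffices to prove the bound with $D^{\rm red}$ in place of $D$ on the left side.

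Condition on the colors, the red draws and $B_0$. Then $Z$ is a constant plus $(a_1/b)Y$, where $Y$ sums $\beta^{k-1}x(i)$ over the blue draws $i$ of the batches $B_k$, $k\ge1$. The conditional expectation is therefore at most
$$C\Big(\frac b{a_1}D^{\rm red}+\rho\Big)\int_0^{1/\rho}|\widehat Y(u)|\,du .$$
The integral depends only on the colors, and $\mathbb E[D^{\rm red}\mid\text{colors}]\le2\mathbb ED$.

To average the integral, we symmetrize as in Rudelson and Vershynin (2008). Let $\varphi$ be the characteristic function of one draw of $x$, and let $V$ be the difference of two independent draws. Write $\mathbb E'$ for expectation conditional on $|V|\ge1$. Since $|\varphi(u)|^2=\mathbb E\cos(2\pi uV)\le1-8\,\mathbb E\|uV\|_{\mathbb T}^2$,
$$\frac{1+|\varphi(u)|}2\le1-2\,\mathbb E\|uV\|_{\mathbb T}^2\le e^{-\kappa\,\mathbb E'\|uV\|_{\mathbb T}^2}.$$
By Jensen's inequality,
$$\mathbb E_{\rm colors}|\widehat Y(u)|=\prod_{k\ge0}\Big(\frac{1+|\varphi(\beta^ku)|}2\Big)^b\le\mathbb E'e^{-\kappa b\,\Sigma_{1/\beta}(uV)} .$$

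The averaged integral is thus at most $\mathbb E'[I(|V|/\rho)/|V|]$. By Lemma 1(a), this is at most $CM^{-1/2}\rho^{-\varepsilon}=CeM^{-1/2}$. Since $b/a_1\ge1$, the lemma holds with $\Gamma=Cb/(a_1\sqrt M)$, which is the stated value. For $\rho=0$, bound the averaged integral by $I(\infty)$ instead. ∎

## Appendix B. Generalization Analysis of Lion Optimizer

We prove Theorems 1 and 2 together, taking $\rho=0$ for the latter. The expected gap at $w_0$ is zero and $\|w_T-w_0\|\le2H$, so $|\mathrm{gen}|\le4GH$. This proves Theorem 1 when $M<200$, because $\rho$ is then bounded below. Assume $M\ge200$.

**Normalization.** Put $n=\min(N,bT)$ and $\alpha=\eta\sqrt d\le Hb/n$. Replace the gradients by
$$X(w;i)=\frac{\sqrt d}\sigma\nabla f(w;\xi_i),$$
and rescale the argument of $h$ so that the iterates are unchanged. For a random vector, let $\|v\|_*=(\mathbb E\|v\|^2/d)^{1/2}$. Note that $\sum_{k\ge m}a_k\le2\beta^m$.

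**Reference trajectory.** Extend the independent batches $B_t$ to all $t\in\mathbb Z$. Define deterministic points by $u_0=w_0$ and
$$Z_t=\sum_{k\ge0}a_kX(u_{t-1};B_{t-k}),\qquad u_t=(1-\eta\lambda)u_{t-1}-\eta\,\mathbb Eh(Z_t),$$
where the expectation includes $S$. Like $w_t$, the points $u_t$ lie in $\mathcal W$ and move by at most $2\alpha$ per step.

Fix $t$ and $j$. The fraction of pairs on which $X_j(u_{t-1};\cdot)$ differs by at least one has mean at least $(1-1/N)\kappa$. Changing one example changes it by at most $2/N$, so its variance is at most $1/N$. Chebyshev's inequality gives
$$\mathbb P\big(X_j(u_{t-1};\cdot)\text{ is not spread}\big)\le\frac{16}{\kappa^2N},\tag{6}$$
which is trivial for $N<4$.

**Step 1: fluctuations of the reference updates.** Let
$$\Xi_t=\sum_{s=1}^t(1-\eta\lambda)^{t-s}\big(h(Z_s)-\mathbb Eh(Z_s)\big).$$
We show that
$$\|\Xi_t\|_*\le KT(n^{-1/2}+\sqrt\rho).\tag{7}$$

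Let $Z_s^m$ be the part of $Z_s$ with $k<m$, and put $e_m=\max_s\|h(Z_s)-h(Z_s^m)\|_*$. Given $S$, apply Lemma 2 in each spread coordinate with $y_k=|X_j(u_{s-1};\cdot)|\,\mathbf 1\{k\ge m\}$. The average of $|X_j|$ over $j$ is at most $G/\sigma$. Together with (6) and $|h|\le1$, this gives
$$e_m^2\le K(\beta^m+\rho+1/N).$$

Fix $m\ge1$ and a coordinate $j$. Let $\psi_s=h(Z^m_{s,j})-h(Z^{m-1}_{s,j})$. It depends only on a tuple $\mathcal I_s$ of $bm$ indices and on the examples they select.

If $|s-s'|\ge m$, the tuples $\mathcal I_s$ and $\mathcal I_{s'}$ are independent. So $\mathrm{Cov}(\psi_s,\psi_{s'})$ equals the expected covariance conditional on the two tuples. That conditional covariance vanishes unless the tuples share an index. In all cases its magnitude is at most
$$\tfrac12\big(\mathbb E[\psi_s^2\mid\mathcal I_s]+\mathbb E[\psi_{s'}^2\mid\mathcal I_{s'}]\big).$$
Given either tuple, a shared index has probability at most $(bm)^2/N$. Using Cauchy–Schwarz for the pairs with $|s-s'|<m$, we obtain
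$$\mathrm{Var}\Big(\sum_{s=1}^t(1-\eta\lambda)^{t-s}\psi_s\Big)\le\Big(2m+\frac{T(bm)^2}N\Big)\sum_s\mathbb E\psi_s^2\le\frac{3T(bm)^2}n\sum_s\mathbb E\psi_s^2 .$$

Let $m_0\ge0$ be least with $\beta^{m_0}\le\rho+1/N$. Telescoping over $m$ gives
$$\|\Xi_t\|_*\le T\sqrt{3/n}\sum_{m=1}^{m_0}bm\,(e_m+e_{m-1})+Te_{m_0}.$$
In the sum, $e_m+e_{m-1}\le K\beta^{m/2}$. Also $e_{m_0}\le K\sqrt{\rho+1/N}$. This proves (7).

**Step 2: disagreement between the updates.** Set $\ell=\lceil\log(2n)/(1-\beta)\rceil$, so that $\beta^\ell\le1/n$. Let $\mathcal F_t$ be generated by $S$ and the batches up to time $t$. Define
$$\delta_t=(\mathbb E\|w_t-u_t\|^2)^{1/2},\qquad V_t=|h(c_t)-h(Z_t)|,\qquad p_t=\mathbb E[V_t\mid\mathcal F_{t-\ell}],$$
where absolute values are coordinatewise.

Fix $t>\ell$. Obtain $\widetilde Z$ from $Z_t$ by replacing the batches with $k\ge\ell$ by fresh independent ones. Put
$$y(i)=|X(w_{t-\ell};i)-X(u_{t-1};i)|,\qquad D=\sum_{k<\ell}a_ky(B_{t-k}).$$
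In the first $\ell$ terms of $c_t$, we may replace $w_{t-k-1}$ by $w_{t-\ell}$, which is within distance $2\alpha\ell$. Collect the resulting errors and the tails with $k\ge\ell$ in a nonnegative vector $R$. Then
$$|c_t-\widetilde Z|\le D+R,\qquad |Z_t-\widetilde Z|\le R,$$
and surely
$$\frac{\|R\|}{\sqrt d}\le\frac{2\alpha\ell L+8G\beta^\ell}\sigma\le\frac{K\log(2n)}n .$$

The vector $R$ may depend on the batches in an arbitrary way. We therefore use the thresholds $r_j=\mathbb E[R_j^2\mid\mathcal F_{t-\ell}]^{1/3}$. Markov's and Jensen's inequalities give
$$\mathbb P(R_j>r_j\mid\mathcal F_{t-\ell})\le r_j,\qquad \|r\|_*\le\Big(\frac{K\log(2n)}n\Big)^{2/3}\le\frac K{\sqrt n}.$$

When $R_j\le r_j$, both $c_{t,j}$ and $Z_{t,j}$ lie within $D_j+r_j$ of $\widetilde Z_j$. Conditional on $\mathcal F_{t-\ell}$, Lemma 2 applies to $\widetilde Z_j$ and $D_j+r_j$ in every spread coordinate. Hence
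$$p_{t,j}\le\Gamma\big(\mathbb E[D_j\mid\mathcal F_{t-\ell}]+r_j+\rho\big)+2r_j+2\cdot\mathbf 1\{X_j(u_{t-1};\cdot)\text{ is not spread}\}.$$
Smoothness gives $\|D\|_*\le(L/\sigma)(\delta_{t-\ell}+2\alpha\ell)$. With (6), we conclude that
$$\|p_t\|_*\le\frac{\Gamma L}\sigma\,\delta_{t-\ell}+K(n^{-1/2}+\rho).\tag{8}$$

**Step 3: concentration of the iterates.** The vectors $V_s-p_s$ are orthogonal in $L^2$ at time lags of at least $\ell$. Also $\mathbb EV_{s,j}^2\le2\,\mathbb Ep_{s,j}$. With sums over $\ell<s\le t$, it follows that
$$\Big\|\sum_s(V_s-p_s)\Big\|_*\le\Big(4\ell\sum_s\|p_s\|_*\Big)^{1/2}\le\ell+\sum_s\|p_s\|_* .$$

Subtracting the recursions for $w_t$ and $u_t$ gives $|w_t-u_t|\le\eta\sum_{s=1}^tV_s+\eta|\Xi_t|$. Bound the first $\ell$ vectors $V_s$ by $2$ in each coordinate. Then (7) and (8) yield
$$\delta_t\le3\alpha\ell+2\alpha\sum_{\ell<s\le t}\|p_s\|_*+\alpha\|\Xi_t\|_*\le K(n^{-1/2}+\sqrt\rho)+\frac{2\alpha\Gamma L}\sigma\sum_{s<t}\delta_s .$$
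Since $\alpha\Gamma/\sigma=C\eta_{\rm eff}$, the discrete Gronwall inequality gives
$$\delta_T\le Ke^{CL\eta_{\rm eff}T}(n^{-1/2}+\sqrt\rho).\tag{9}$$

**Step 4: from concentration to generalization.** Let $U$ be the set of indices used in steps $1,\dots,T$, so that $|U|\le n$. Given the batches, examples outside $U$ are independent of $w_T$. Therefore $\mathrm{gen}=\mathbb E\mathcal R(w_T)$, where
$$\mathcal R(w)=\frac1N\sum_{i\in U}\big(F(w)-f(w;\xi_i)\big).$$
Because $u_T$ is deterministic, $\mathbb E\mathcal R(u_T)=0$ and $\mathbb E\|\nabla\mathcal R(u_T)\|^2\le G^2n/N^2$. The gradient of $\mathcal R$ is $2Ln/N$-Lipschitz. Expanding at $u_T$ gives
$$|\mathrm{gen}|\le\frac{G\sqrt n}N\,\delta_T+\frac{Ln}N\,\delta_T^2 .$$
Substituting (9), and using $n\le N$ and $2\sqrt{\rho/N}\le\rho+1/N$, proves both theorems. ∎

## Appendix C. Lower Bound Analysis

### C.1 The bound $1/N$

Take $f(w;\xi)=\langle\xi,w\rangle/\sqrt d$, with $\xi$ uniform on $\{\pm1\}^d$. Given the batches, $c_{t,j}=\sum_ip_i\xi_{i,j}$ with weights $p_i\ge0$ that are not all zero. Each $\mathbb E[\xi_{i,j}\,\mathrm{sign}\,c_{t,j}]$ is nonnegative, so
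$$\sum_i\mathbb E[\xi_{i,j}\,\mathrm{sign}\,c_{t,j}]\ge\frac{\mathbb E|c_{t,j}|}{\max_ip_i}\ge1 .$$
Summing over $t$ and $j$ gives $\mathrm{gen}\ge\eta\sqrt d\,T/N=1/N$.

### C.2 From concentrated momentum noise to overfitting

Let $\bar\zeta_0,\bar\zeta_1,\dots$ be independent averages of $b$ Bernoulli$(p')$ variables, and let $Y=\sum_{k\ge0}a_k\bar\zeta_k$.

**Lemma 3.** Let $p,\gamma\in(0,1)$, $\mu\in[0,1]$ and $c_0\in(0,1]$. Suppose that for all $p'$ in a neighborhood of $p$,
$$\mathbb P(|Y-\mu|<r)\ge c_0r^\gamma\qquad(0<r\le1).\tag{10}$$
If $\kappa\le p(1-p)$, then
$$\mathcal E_\infty\ge\frac{\delta^2}{300},\qquad \delta=\Big(\frac{c_0(1-\beta_1)(1-\gamma)}{24}\Big)^{1/(1-\gamma)} .$$

*Proof.* We use a packing of directions as in Feldman (2016), and we store the sample in the iterate as in Schliserman et al. (2025).

**The loss.** Let $J=400N$. By Hoeffding's inequality and a union bound, there are vectors $v_A\in\{\pm1\}^J$, indexed by $A\subseteq[2N]$, with $\langle v_A,v_{A'}\rangle\le J/8$ for $A\ne A'$. Define
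$$q_A(z)=\Big(\frac{\langle v_A,z\rangle}{\sqrt J}-\frac34\|z\|\Big)_+^2 .$$
The cones $\{q_A>0\}$ are disjoint, since $\|v_A+v_{A'}\|\le\frac32\sqrt J$. Each $q_A$ is continuously differentiable, and its Hessian has norm at most $7$ on its cone. So any sum of distinct $q_A$ has a $7$-Lipschitz gradient. For $\Delta\ge0$,
$$q_A(\Delta v_A)=J\Delta^2/16,\qquad \nabla q_A(\Delta v_A)=\Delta v_A/8 .$$

Let $d=1+2N+2J$, and write $x=\sqrt d\,w=(s,e,y,z)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^J\times\mathbb R^J$. In these coordinates $\mathcal W=[-2,2]^d$ and the step size is $1/T$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\chi_i=\chi(4N(e_i+s))$, put
$$\Omega(x)=\chi(4s-1)\sum_{A\subseteq[2N]}\ \prod_{i\in A}\chi_i\prod_{i\notin A}(1-\chi_i)\ \langle v_A,y-z\rangle .$$
Choose $\epsilon\in(0,\delta/2]$ so that the gradient and Hessian of $\epsilon\Omega$ have norm at most $1/2$ on the cube.

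An example is $\xi=(i,\zeta)$, with $i$ uniform on $[2N]$ and $\zeta$ an independent Bernoulli$(p)$ variable. With $\Lambda=5b/(1-\beta_1)$, let $f(w;\xi)=\phi(x;\xi)/d$, where
$$\phi(x;i,\zeta)=(\zeta-\mu)\sum_{j=1}^dx_j-3s+3\sum_{l=1}^{2N}e_l-\Lambda e_i-\sum_{A\ni i}q_A(y-z)-\epsilon\,\Omega(x).$$

For $N\ge\Lambda^2$, Assumption 1 holds with absolute $G$ and $L$. The difference $\partial_j\phi(x;\xi)-\partial_j\phi(x;\xi')$ equals $\zeta-\zeta'$ plus an independent symmetric variable. Its magnitude is therefore at least one with probability at least $p(1-p)$. So Assumption 2 holds.

**Recording the sample.** Fix a sample whose mean $\hat p$ of $\zeta$ lies in the given neighborhood. Let $A$ be its set of labels, so that $|A|\le N$. We let $T\to\infty$.

The derivative in $s$ is always negative, so $s_t=t/T$. For $i\notin A$, the derivative in $e_i$ is always positive, so $e_i+s$ stays at zero. For $i\in A$, the quantity $e_i+s$ never decreases. It grows by $2/T$ whenever the batch contains label $i$, because that coordinate of the momentum of $\nabla\phi$ is then at most $4.5-5<0$.

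By the law of large numbers, with probability $1-o(1)$ we have $\chi_i=\mathbf 1\{i\in A\}$ for all $i$ from time $\lfloor T/4\rfloor$ on. Until that time $\nabla\Omega=0$. We work on this event.

**Amplification.** Every training label belongs to $A$, so every training loss contains $q_A$. By induction, $y_t-z_t=\Delta_tv_A$, where $\Delta_0=0$ and
$$\Delta_t-\Delta_{t-1}=\frac{\mathrm{sign}(Y_t+r_t)-\mathrm{sign}(Y_t-r_t)}T\ge\frac2T\,\mathbf 1\{|Y_t|<r_t\}.$$
Here
$$Y_t=\sum_{k<t}a_k\big(\zeta(B_{t-k})-\mu\big),\qquad r_t=\sum_{k<t}a_k\Big(\frac{\Delta_{t-k-1}}8+\epsilon\chi(4s_{t-k-1}-1)\Big).$$
For $t-1\ge T/2$, we have $r_t\ge c_1(\Delta_{t-1}+\epsilon)$, where $c_1=(1-\beta_1)/8$.

The process $Y_t$ differs by $o(1)$ from a stationary ergodic process with the law of $Y-\mu$ at $p'=\hat p$. Fix $r\in(0,1]$ and a time interval whose endpoints are fixed fractions of $T$. By (10) and the ergodic theorem, with probability $1-o(1)$, at least a fraction $c_0r^\gamma-o(1)$ of its steps have $|Y_t|<r$.

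Let $\omega_k=2^{-k}\delta$, and fix $k_0$ with $\omega_{k_0}\le\epsilon$. Starting after time $T/2$, run consecutive phases $k=k_0,\dots,1$ of lengths
$$\frac{T\omega_k}{c_0(c_1\omega_k)^\gamma}.$$
If $\Delta+\epsilon\ge\omega_k$ at the start of phase $k$, that phase adds at least $(2-o(1))\omega_k$. It therefore ends with $\Delta+\epsilon\ge\omega_{k-1}$. The phases fit in the remaining time, since their total length is at most
$$\frac{T\delta^{1-\gamma}}{c_0c_1(2^{1-\gamma}-1)}\le\frac T{3\log2}<\frac T2 .$$
Their number does not depend on $T$. Thus $\Delta_T\ge\delta/2$ with probability $1-o(1)$.

**The gap.** At the output, the terms $q_{A'}$ with $A'\ne A$ vanish. The term $\Omega$ does not depend on the example. Hence
$$F(w_T)-F_S(w_T)\ge\Big(1-\frac{|A|}{2N}\Big)\frac{J\Delta_T^2}{16d}-|p-\hat p|-\frac{2\Lambda}d\ge\frac{\delta^2}{300}-|p-\hat p|-\frac{2\Lambda}d .$$
On the excluded events, the gap is bounded in magnitude by an absolute constant. Letting $T\to\infty$ and then $N\to\infty$ completes the proof. ∎

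### C.3 Proof of Theorem 3(a)–(d)

It remains to verify (10) in each case. Write $\beta=\beta_2$.

**(a)** Here $Y=\bar\zeta_0$. Take $p=1/4$ and $\mu=\lfloor b/4\rfloor/b$. By Stirling's formula, for $p'$ close enough to $p$, each integer in $[b\mu,b\mu+\sqrt b)$ has binomial probability at least $c/\sqrt b$. Therefore
$$\mathbb P(|Y-\mu|<r)\ge c\max\big(b^{-1/2},\min(r\sqrt b,1)\big)\ge c\sqrt r,$$
with $c$ independent of $b$.

**(b)** Take $p=(1-\beta)/(4b)$ and $\mu=0$. The condition $M\le1/5$ implies $\kappa\le p(1-p)$. For $p'\le2p$, a batch average is zero with probability at least $1-bp'\ge(1+\beta)/2\ge\sqrt\beta$.

Let $m=\lceil\log r/\log\beta\rceil$. If $\bar\zeta_0=\dots=\bar\zeta_m=0$, then $Y<\beta^m\le r$. This event has probability at least $\beta^{(m+1)/2}\ge\beta\sqrt r$.

**A common step for (c) and (d).** Take $p=1/4$ and $U_n=\sum_{k=1}^n\beta^{k-1}\bar\zeta_k$. Suppose that at $p'=p$,
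$$\mathbb P(U_n=u)\ge4\beta^n\quad\text{for some }n\text{ and }u.\tag{11}$$
For $p'$ near $p$, this probability is at least $2\beta^n$. Set $\mu=\beta_1(1-\beta)u/(1-\beta^n)\in[0,1]$.

If $\bar\zeta_0=0$ and each of the next $m$ blocks of $n$ batches produces the value $u$, then $|Y-\mu|<\beta^{mn}$. This event has probability at least $2^{-b}(2\beta^n)^m$. Taking $m=\lceil\log r/(n\log\beta)\rceil$ proves (10) with
$$c_0=2^{1-b}\beta^n,\qquad 1-\gamma=\frac{\log2}{n\log(1/\beta)}.\tag{12}$$

**(c)** Let $\theta=1/\beta$ be Pisot. We combine the classical arguments of Garsia and Erdős.

A nonzero difference of two values of $b\theta^{n-1}U_n$ is an algebraic integer whose other conjugates are bounded uniformly in $n$. Its norm has absolute value at least one. So distinct values of $U_n$ are at least $c\beta^n$ apart, where $c=c(\theta,b)$.

If (11) failed for every $n$, each interval $E$ would satisfy $\mathbb P(U_n\in E)\le4\beta^n+4|E|/c$. The limit $U_\infty$ would then have a bounded density. However, $\|\theta^i\|_{\mathbb T}$ decays geometrically as $i\to\pm\infty$. So for every $l$,
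$$|\widehat{U_\infty}(b\theta^l)|^2\ge\prod_{i\in\mathbb Z}\Big(1-\tfrac34\sin^2(\pi\theta^i)\Big)^b>0 .$$
This contradicts the Riemann–Lebesgue lemma, so (11) holds.

**(d)** Let $\beta=1/2$. The integer $W=b2^{n-1}U_n$ lies in $[0,b2^n)$. For $1\le l\le n$,
$$|\widehat W(2^{-l})|^2\ge\prod_{k\ge1}\Big(1-\tfrac34\sin^2(\pi2^{-k})\Big)^b\ge\Big(\frac14\cdot\frac58\Big(1-\frac{\pi^2}{64}\Big)\Big)^b\ge8^{-b}.$$
By Parseval's identity on $\mathbb Z/2^n\mathbb Z$, some residue of $W$ has probability at least $n8^{-b}2^{-n}$. Each residue has at most $b$ preimages. So (11) holds with $n=4b\,8^b$.

By (12), $c_0=2^{1-b-n}$ and $1-\gamma=1/n$. Lemma 3 then gives $\mathcal E_\infty\ge\exp(-Cn^2)\ge\exp(-e^{Cb})$, with constants depending only on $\beta_1$. ∎
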